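# A dimension-free central limit theorem and single-run error estimates for hybrid-Monte Carlo and Latin hypercube sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid sample takes each of several blocks of variables from a well-distributed point set, matches the blocks by independent random permutations, and leaves any remaining variables to Monte Carlo. The mixed method, Latin hypercube sampling and Latin supercube sampling all have this form. Call what is left of the integrand, once its mean and the main effects of the blocks are removed, its residual. For fixed point sets, and for Latin hypercube sampling, we prove that the estimator, centered at its mean, satisfies the same Berry–Esseen bound as an average of independent copies of the residual. The constant is absolute, so the dimension may be arbitrarily large compared with the sample size $N$. The residual need only be square integrable and nonzero, and a third moment gives the optimal order $N^{-1/2}$. A version for randomized blocks holds under a fourth moment condition and a bound on the gain of each block. We also estimate the variance from a single run, by grouping the points of each block into cells. Under a fourth moment condition the estimate is asymptotically conservative if the total number of cells is $o(N^2)$, and consistent if the cells also resolve the main effects. The order $N^2$ is sharp: from one Latin hypercube sample in dimension at least $cN^2$, the variance cannot be estimated consistently, uniformly over a simple class of integrands.

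*Key words:* Hybrid-Monte Carlo, Latin hypercube sampling, Latin supercube sampling, Berry–Esseen theorem, Variance estimation

## 1 Introduction

Quasi-Monte Carlo (QMC) point sets work best when they have to cover only a few variables. Simulation models often have thousands of inputs, sometimes more than the number of model evaluations one can afford. Hybrid methods respond by using QMC on small groups of variables and joining the groups at random.

Suppose that

$$I=\int_{[0,1]^s}f(x)\,dx \quad\text{is estimated by}\quad \theta=\frac1N\sum_{i=1}^N f(x^{(i)}). \tag{1}$$

Three hybrid choices of the points are in common use.

(1) Take $d$ coordinates from a QMC point set and the others from Monte Carlo (MC). This is the mixed method of Spanier [1] and Ökten [2].

(2) Stratify each coordinate into $N$ intervals, and match the strata by independent random permutations. This is Latin hypercube sampling (LHS) [3].

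(3) Split the variables into blocks, give each block its own QMC or randomized QMC point set, and run through the sets in independent random orders, possibly padding with LHS or MC. This is Owen's Latin supercube sampling [4].

Discrepancy bounds for padded samples are known with explicit dependence on the dimension [5,6]. Less is known about the distribution of the error, on which confidence intervals rest. Ökten, Tuffin and Burago [7] proved a central limit theorem for the mixed method, for a fixed bounded integrand under Riemann integrability conditions. They left open how to estimate its variance in practice. For LHS, Stein [8] found the asymptotic variance. Owen [9] proved a central limit theorem for bounded integrands and estimated the variance by nonparametric regression, and Loh [10] obtained a Berry–Esseen bound. These results treat the dimension as fixed. The case of two blocks is Hoeffding's combinatorial central limit theorem, whose optimal error bound is due to Bolthausen [11]; Chen and Fang [12] allow random entries. Error estimation for QMC is surveyed in [13].

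To our knowledge, no normal approximation is known that is uniform in the number $k$ of permuted blocks, although large $k$ is the reason for using these methods. The difficulty is easy to see. Two points of an LHS sample lie in different strata in every coordinate, whereas two independent points do so with probability $(1-1/N)^k$. For $k\gg N$, even the law of two sample points is almost singular with respect to that of two independent points.

We show that the dimension nevertheless plays no role. Let $r$ be the integrand minus its mean and the main effects of the permuted blocks, and suppose $0<\sigma^2=Er^2<\infty$. For LHS, and for (1) and (3) with fixed point sets, Theorem 6 gives

$$\sup_t\left|P\left\{\frac{\sqrt N(\theta-E\theta)}{\sigma}\le t\right\}-\Phi(t)\right|\le C\,E\left[\frac{r^2}{\sigma^2}\min\left(1,\frac{|r|}{\sigma\sqrt N}\right)\right]\le \frac{C\,E|r|^3}{\sigma^3\sqrt N}$$

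with an absolute constant $C$. For LHS we have $E\theta=I$. Fixed QMC blocks have a deterministic bias, which this bound does not address.

The dimension does matter for estimating $\sigma^2$ from a single run. Under a fourth moment condition, we construct an estimate that remains usable as long as the total number of cells it employs is $o(N^2)$. For LHS we show that no estimate is uniformly consistent in dimension of order $N^2$ or more.

The proof uses Stein's method, with a move that exchanges a random half of the blocks between two points. This is uniform crossover, whose particle dynamics is studied by Caputo and Parisi [14]. We also use a monotonicity argument of Shao and Zhang [15,16]. The threshold $N^2$ parallels the one for estimating explained variance in linear regression with independent observations [17,18].

Section 2 contains correlation bounds that do not depend on $k$. Section 3 proves the central limit theorem. Section 4 treats randomized blocks, variance estimation, and an example from option pricing.

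## 2 Correlation bounds for hybrid samples

Let $[N]=\{1,\dots,N\}$ and let $(\Xi,\nu)$ be any probability space. Let $\mu$ be the product of the uniform distribution on $[N]^k$ and $\nu$. We write a point as $x=(z_1,\dots,z_k,\xi)$ and call $z_j$ its symbol in block $j$. A *hybrid sample* is

$$X_i=(\pi_1(i),\dots,\pi_k(i),\xi_i),\qquad i=1,\dots,N,$$

where the $\pi_j$ are uniform random permutations of $[N]$, the $\xi_i$ have law $\nu$, and all are independent. Each $X_i$ has law $\mu$. Put $T(f)=\sum_i f(X_i)$ and $\theta=T(f)/N$.

To obtain (1) or (3) with fixed point sets, let $z_j$ select a point of the $j$th set and let $\xi$ supply the MC variables. Then $\mu(f)$ is the value of the product of the $k$ quadrature rules, with the MC variables integrated exactly. To obtain LHS, take $k=s$, take $\xi$ uniform on $(0,1)^s$, and use the coordinates $(z_j-\xi_j)/N$. Then $\mu(f)=I$.

Throughout, $C$ and all constants implied by $O(\cdot)$ are absolute unless stated otherwise. In this section $N\ge10$.

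Every $f\in L^2(\mu)$ has the orthogonal decomposition

$$f=f_*+\sum_{u\subseteq[k]}f_u,\qquad f_*=f-\int f\,d\nu .$$

Here $f_u$ depends only on the symbols $z_j$, $j\in u$, and has mean zero in each of them. The main effects are $f_j=f_{\{j\}}$, and the *residual* is $f^\circ=f-\mu(f)-\sum_jf_j$. We call $f$ residual if $f=f^\circ$. Since each symbol occurs exactly once in each block,

$$T(f)=N\mu(f)+T(f^\circ). \tag{2}$$

Let $E_0$ be the averaging operator on functions on $[N]$. For complex $w$ put $\Lambda_wf=\sum_u w^{|u|}f_u$. This operator integrates out $\xi$ and applies $E_0+w(\mathrm{Id}-E_0)$ in every block. It is a contraction on every $L^p$ when $0\le w\le1$. With $\eta=-1/(N-1)$, independence of the permutations gives $E[f(X_2)\mid X_1]=\Lambda_\eta f(X_1)$. Hence

$$|\mathrm{Cov}(f(X_1),g(X_2))|\le\frac{\sqrt{\mathrm{Var}f\,\mathrm{Var}\,g}}{N-1}. \tag{3}$$

For residual $f$ we define

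$$\tilde f=f+\sum_{n\ge1}2^n\Lambda_{2^{-n}}f=f_*+\sum_{|u|\ge2}\frac{f_u}{1-2^{1-|u|}}. \tag{4}$$

Bounds of the following kind go back to Bourgain [19]. We include the short proof.

**Lemma 1** *(a) There is an absolute constant $c>0$ with the following property. Let $p\in\{2,3,4\}$. Let $K$ be an operator on complex functions on $[N]$ with $KE_0=E_0K=0$ and with norm at most $c$ on both $L^2$ and $L^p$. Then applying $E_0+K$ in every block is a contraction on $L^p(\mu)$.*

*(b) For $p\in\{3/2,2,3,4\}$ we have $\|f^\circ\|_p\le C\|f\|_p$, and $\|\tilde f\|_p\le C\|f\|_p$ if $f$ is residual.*

**Proof.** For complex $a,w$ let

$$\Psi(a,w)=|a+w|^p-|a|^p-p|a|^{p-2}\mathrm{Re}(\bar aw).$$

The function $\Psi(1,w)$ is continuous, and positive for $w\ne0$. It has order $|w|^2$ at zero and order $|w|^p$ at infinity. By homogeneity, $\Psi(a,w)$ lies between two constant multiples of $|a|^{p-2}|w|^2+|w|^p$. If $h$ has mean zero and $c$ is small enough, it follows that

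$$\|a+Kh\|_p^p-|a|^p=E\Psi(a,Kh)\le E\Psi(a,h)=\|a+h\|_p^p-|a|^p .$$

Thus $E_0+K$ is a contraction, and Fubini's theorem proves (a).

By (a), $\Lambda_w$ is a contraction for $|w|\le c/2$ and $p=2,3,4$. By duality the same holds for $p=3/2$. Since $\sum_jf_j$ is the derivative of $\Lambda_wf$ at $w=0$, Cauchy's estimate bounds $\|f^\circ\|_p$. If $f$ is residual, then $\Lambda_wf$ vanishes to second order at zero. The maximum principle gives $\|\Lambda_wf\|_p\le C|w|^2\|f\|_p$ for $|w|\le c/2$, and we can sum the series in (4). ■

For a symmetric function $\kappa$ of two points, put

$$U(\kappa)=\frac1{N(N-1)}\sum_{i\ne i'}\kappa(X_i,X_{i'}),\qquad \kappa_1(x)=E[\kappa(X_1,X_2)\mid X_1=x].$$

Moments of $\kappa$ always refer to the law of $(X_1,X_2)$. The next lemma refines the tensorization of maximal correlation [20].

**Lemma 2** *If $\kappa$ is symmetric and square integrable, then*

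$$\big\|E[\kappa(X_3,X_4)\mid X_1,X_2]-E\kappa\big\|_2\le\frac7N\sqrt{\mathrm{Var}\,\kappa}, \tag{5}$$

$$\mathrm{Var}\,U(\kappa)\le C\left(\frac{\mathrm{Var}\,\kappa_1}N+\frac{\mathrm{Var}\,\kappa}{N^2}\right). \tag{6}$$

**Proof.** First consider disjoint pairs of points. Here we may integrate the MC variables out of $\kappa$. The conditional expectation in (5) is then the $k$th tensor power of a self-adjoint operator $\Theta$ on functions of ordered pairs $(a,b)$ of distinct symbols: $\Theta\varphi(a,b)$ is the average of $\varphi$ over the pairs disjoint from $\{a,b\}$.

Let $\varphi$ have mean zero. Let $\psi(a)$ be the sum of its conditional means given that the first, respectively the second, symbol is $a$. Inclusion and exclusion give

$$(N-2)(N-3)\,\Theta\varphi(a,b)=\varphi(a,b)+\varphi(b,a)-(N-1)(\psi(a)+\psi(b)).$$

Consequently

$$\|\Theta\varphi\|_2\le\frac7N\|\varphi\|_2,\qquad \langle\varphi,\Theta\varphi\rangle\le\frac{2\|\varphi\|_2^2-(N-1)\|\psi\|_2^2}{(N-2)(N-3)}\le\frac C{N^2}\|\varphi\|_2^2.$$

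Decompose $\kappa$ orthogonally according to the set of blocks involved. The tensor power preserves these components. On a component involving $\ell$ blocks its norm is at most $(7/N)^\ell$, which proves (5). Using the second inequality when $\ell=1$, we also get

$$\mathrm{Cov}(\kappa(X_1,X_2),\kappa(X_3,X_4))\le C\,\mathrm{Var}\,\kappa/N^2 .$$

Given $X_1$, the other points form a hybrid sample of size $N-1$ on the remaining symbols. Therefore (3) gives

$$\mathrm{Cov}(\kappa(X_1,X_2),\kappa(X_1,X_3))\le\mathrm{Var}\,\kappa_1+\mathrm{Var}\,\kappa/(N-2).$$

Two random pairs of indices share one index with probability $O(1/N)$, and both with probability $O(1/N^2)$. This proves (6). ■

We now define the *crossover* of two points $x,y$. In each block, independently, exchange their symbols with probability $1/2$. Then give both points fresh MC variables. Call the results $x',y'$, and write

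$$\delta f=f(x)+f(y)-f(x')-f(y').$$

Apply this move to two distinct points of the sample $X=(X_i)$, chosen uniformly, and call the new sample $X'$. Given the other points and the $k$ unordered pairs of symbols of $x,y$, the pairs $(x,y)$ and $(x',y')$ are independent and identically distributed. Hence $(X,X')$ is exchangeable, $\delta f$ changes sign when $X$ and $X'$ are interchanged, and $\|\delta f\|_p\le4\|f\|_p$.

**Lemma 3** *If $f\in L^2(\mu)$ is residual, then $E\,T(f)^2=N\|f\|_2^2(1+O(1/N))$ and*

$$\frac N2E[\delta\tilde f\mid X]=T(f)+R(f),\qquad\|R(f)\|_2\le C\|f\|_2 .$$

*Consequently, for every square integrable function $H$ of the sample,*

$$E[T(f)H(X)]=\frac N4E\big[\delta\tilde f\,(H(X)-H(X'))\big]-E[R(f)H(X)]. \tag{7}$$

**Proof.** For $f_*$ we have $E\,T(f_*)^2=N\|f_*\|_2^2$, and the identity holds with $R(f_*)=0$.

Let $|u|\ge2$. For $v\subseteq u$, let $T_v$ be the sum over all $(i,i')\in[N]^2$ of $f_u$ evaluated at the symbols of $X_i$ on $v$ and of $X_{i'}$ on $u\setminus v$. On $u$, the point $x'$ takes its symbols from $x$ on a uniformly random subset, and from $y$ elsewhere. Separating the subsets $\emptyset$ and $u$ gives

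$$\frac N2E[\delta f_u\mid X]=(1-2^{1-|u|})T(f_u)-\frac{2^{-|u|}}{N-1}\sum_{\emptyset\ne v\subsetneq u}(T_v-T(f_u)).$$

Divide by $1-2^{1-|u|}=2^{-|u|}(2^{|u|}-2)$. We find that $-(N-1)R(f_u)$ is the average of $T_v-T(f_u)$ over the proper nonempty subsets $v$.

The expected product of two evaluations of $f_u$ is $\eta^\ell\|f_u\|_2^2$, where $\ell$ counts the blocks of $u$ in which they use different sample points. Put $F(\ell)=N+N(N-1)\eta^\ell=N(1-\eta^{\ell-1})$, which is at most $2N$ for $\ell\ge1$. Then

$$E\,T(f_u)^2=F(|u|)\|f_u\|_2^2,\qquad E\,T_v^2=F(|v|)F(|u\setminus v|)\|f_u\|_2^2 .$$

Minkowski's inequality gives $\|R(f_u)\|_2\le C\|f_u\|_2$.

Terms belonging to different sets $u$ are uncorrelated: average first over the permutation of a block that lies in only one of the two sets. They are also uncorrelated with $T(f_*)$. Summing over $u$ proves the first two claims, and (7) follows by exchangeability. ■

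## 3 A dimension-free central limit theorem

We first work with a residual function $b$ and a number $\varepsilon\le1/10$ such that

$$\|b\|_2=1,\qquad\|b\|_3^3\le\varepsilon\sqrt N,\qquad\|b\|_4^4\le\varepsilon N. \tag{8}$$

These conditions force $N^{-1/2}\le\varepsilon$, so $N\ge100$. Put $W=T(b)/\sqrt N$, and let $W'$ be the same statistic computed from $X'$. Also put $\alpha=128\varepsilon$ and $L=\alpha\sqrt N$.

We need Esseen's concentration inequality [21]. If $Y_1,\dots,Y_n$ are independent and $Y_i'$ are independent copies, then

$$\sup_yP\Big\{y\le\sum_iY_i\le y+L\Big\}\le CL\Big(\sum_iE\min\big((Y_i-Y_i')^2,L^2\big)\Big)^{-1/2}. \tag{9}$$

**Lemma 4** *Assume (8), and let $W_0=N^{-1/2}\sum_{i\ge3}b(X_i)$. There is an event $G$, determined by $(X_1,X_2)$, such that $P(G^c)\le C\varepsilon^2/N$ and*

$$\sup_yP\{y\le W_0\le y+\alpha\mid X_1,X_2\}\le C\varepsilon\quad\text{on }G.$$

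**Proof.** Let $\kappa(x,y)$ be the conditional expectation of $\min((\delta b)^2,L^2)$ given the $k$ unordered pairs of symbols of $x,y$. Expanding the square, and using that $b$ is residual,

$$E(\delta b)^2=4+4\langle b,\Lambda_\eta b\rangle-8\langle b,\Lambda_{(1+\eta)/2}b\rangle\ge4-4\eta^2-2\ge1 .$$

Since $\min(t^2,L^2)\ge t^2-|t|^3/L$, we get $E\kappa\ge1-64\|b\|_3^3/L\ge1/2$. Also $E\kappa\le16$ and $\kappa^2\le L^2\kappa$.

Let $\bar\kappa=E[\kappa(X_3,X_4)\mid X_1,X_2]$ and $G=\{\bar\kappa\ge1/4\}$. By (5) and Chebyshev's inequality, $P(G^c)\le CL^2/N^2\le C\varepsilon^2/N$.

Now condition on $X_1,X_2$, and suppose that $G$ occurs. The other points form a hybrid sample of size $N-2$. Divide them into $n=\lfloor(N-2)/2\rfloor$ fixed disjoint pairs, and let $V$ be the sum of $\kappa$ over these pairs. The conditional mean of $V$ is $n\bar\kappa$. By (5), applied to the smaller sample, its conditional variance is at most $CNL^2\bar\kappa$. Hence $V\ge n/8$, except with conditional probability at most $CL^2/N\le C\varepsilon^2$.

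Condition further on the unordered symbols of every pair, and on the leftover point if there is one. The $n$ pair sums of $b$ are now independent, and the sum on the right of (9) equals $V$. When $V\ge n/8$, (9) gives the bound $CL/\sqrt N\le C\varepsilon$. ■

Call $h$ a *smoothed monotone function* if $h(w)=\alpha^{-1}\int_w^{w+\alpha}h_0(t)\,dt$ for a monotone $h_0$ with $|h_0|\le1$. The next lemma improves on the Cauchy–Schwarz inequality, which would give only $\sqrt\varepsilon$.

**Lemma 5** *Assume (8). Let $h$ be a smoothed monotone function, and let $\kappa$ be symmetric with*

$$\|\kappa\|_{3/2}\le(\varepsilon\sqrt N)^{2/3},\qquad\|\kappa\|_2\le(\varepsilon N)^{1/2}. \tag{10}$$

*Then $|\mathrm{Cov}(h(W),U(\kappa))|\le C\varepsilon$.*

**Proof.** Put $g=\kappa_1-E\kappa$ and $\kappa'(x,y)=\kappa(x,y)-g(x)-g(y)$. Then $\kappa'_1=E\kappa-\Lambda_\eta g$. By (6), the standard deviation of $U(\kappa')$ is at most $C\|\kappa\|_2/N\le C\varepsilon$. By (2),

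$$U(\kappa)=U(\kappa')+\frac2NT(g^\circ).$$

Let $q$ be the function (4) associated with $g^\circ$. Lemma 1 gives $\|q\|_p\le C\|\kappa\|_p$ for $p=3/2,2$. By (7),

$$\frac2NE[T(g^\circ)h(W)]=\frac12E\big[\delta q\,(h(W)-h(W'))\big]+O(\|\kappa\|_2/N).$$

By symmetry we may take the crossed points to be $X_1,X_2$. The contribution of $G^c$ to the expectation on the right is at most

$$C\|\kappa\|_2P(G^c)^{1/2}\le C\varepsilon^{3/2}.$$

On $G$, condition on $X_1,X_2,X_1',X_2'$. The conditional law of $W_0$ is the one in Lemma 4. For almost every $w$,

$$|h'(w)|\le\alpha^{-1}\int1\{w\le y\le w+\alpha\}\,|dh_0|(y).$$

Now $h(W)-h(W')$ is the integral of $h'(W_0+t)$ over an interval of $t$ that is fixed by the conditioning and has length $|\delta b|/\sqrt N$. By Lemma 4 and Fubini's theorem, its conditional expected absolute value is at most $C|\delta b|/\sqrt N$. By Hölder's inequality, the contribution of $G$ is at most

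$$C\|\kappa\|_{3/2}\|b\|_3/\sqrt N\le C\varepsilon.\qquad■$$

With these lemmas we can prove the main result.

**Theorem 6** *There is an absolute constant $C$ such that the following holds for all $N$, $k$ and $(\Xi,\nu)$. Let $f\in L^2(\mu)$, let $r=f^\circ$, and suppose that $\sigma=\|r\|_2>0$. Then*

$$\sup_t\left|P\left\{\frac{\sqrt N(\theta-\mu(f))}\sigma\le t\right\}-\Phi(t)\right|\le C\int\frac{r^2}{\sigma^2}\min\left(1,\frac{|r|}{\sigma\sqrt N}\right)d\mu\le\frac{C\|r\|_3^3}{\sigma^3\sqrt N}.$$

**Proof.** We first show that, under (8), the Kolmogorov distance from $W$ to the standard normal law is $O(\varepsilon)$.

Let $\varphi_z$ be the bounded solution of Stein's equation

$$\varphi_z'(w)=w\varphi_z(w)+1\{w\le z\}-\Phi(z).$$

The functions $\varphi_z$ and $w\varphi_z(w)$ are bounded by 1, and the latter is nondecreasing [22, Lemma 2.3]. Let $Y$ be uniform on $[0,1]$ and independent of everything else, and put $\varphi(w)=E\varphi_z(w+\alpha Y)$. Then $\varphi'$ is a sum of two smoothed monotone functions, and

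$$P\{W+\alpha Y\le z\}-\Phi(z)=E[\varphi'(W)-W\varphi(W)]+O(\alpha).$$

Removing $\alpha Y$ changes the Kolmogorov distance by at most $\alpha$. It therefore suffices to bound the expectation on the right.

Since $W-W'=\delta b/\sqrt N$, identity (7) gives

$$E[W\varphi(W)]=E[U(\kappa)\varphi'(W)]+\frac{\sqrt N}4E\left[\delta\tilde b\int_{W'}^W(\varphi'(t)-\varphi'(W))\,dt\right]+O(N^{-1/2}), \tag{11}$$

where $\kappa(x,y)=\frac14E[\delta\tilde b\,\delta b\mid x,y]$. By Lemma 1 and Hölder's inequality, $\kappa$ satisfies (10) up to an absolute factor. Taking $H=W$ in (7) shows that $E\kappa=EW^2+O(N^{-1/2})=1+O(N^{-1/2})$. By Lemma 5, the first term on the right of (11) is $E\varphi'(W)+O(\varepsilon)$.

For the second term, let $h$ be either of the two monotone parts of $\varphi'$. We have

$$\left|\int_{W'}^W(h(t)-h(W))\,dt\right|\le|(W-W')(h(W)-h(W'))|,$$

and the product on the right has constant sign. Following [15,16], we use exchangeability to bound the contribution of $h$ by

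$$\frac14\Big|E\big[|\delta\tilde b|\,\delta b\,(h(W)-h(W'))\big]\Big|=\frac12\big|E[U(\kappa^*)h(W)]\big|,$$

where $\kappa^*(x,y)=E[\,|\delta\tilde b|\,\delta b\mid x,y]$. This kernel has mean zero by antisymmetry, and it also satisfies (10) up to an absolute factor. Lemma 5 bounds the contribution by $C\varepsilon$. This proves the claim under (8).

For the general case, put $a=r/\sigma$ and let $\varepsilon_1$ be the integral in the theorem. We may assume that $\varepsilon_1$ is smaller than a suitable absolute constant. Let $a'=a1\{|a|\le\sqrt N\}$ and $a''=a-a'$. Then

$$P\{T(a)\ne T(a')\}\le\varepsilon_1,\quad\sqrt N|\mu(a')|\le\varepsilon_1,\quad\|a''\|_2^2\le\varepsilon_1,$$

$$\|a'\|_3^3\le\varepsilon_1\sqrt N,\quad\|a'\|_4^4\le\varepsilon_1N.$$

Since $(a')^\circ=a-(a'')^\circ$ and $\langle a,(a'')^\circ\rangle=\|a''\|_2^2$, we have $1-2\varepsilon_1\le\|(a')^\circ\|_2^2\le1$. By Lemma 1, the function $b=(a')^\circ/\|(a')^\circ\|_2$ satisfies (8) with $\varepsilon=C\varepsilon_1$. Finally, (2) gives

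$$T(a')/\sqrt N=\|(a')^\circ\|_2\,W+\sqrt N\mu(a').$$

This change of scale and location alters the distance to the normal law by $O(\varepsilon_1)$. ■

**Corollary 7** *Let $f_N\in L^2([0,1]^{s_N})$, where the dimensions $s_N$ are arbitrary, and use LHS with $N$ points. Let $I_N$ be the integral of $f_N$. Let $r_N$ be $f_N-I_N$ minus the stratum averages of its main effects, and suppose that $\sigma_N=\|r_N\|_2>0$. If the variables $r_N^2/\sigma_N^2$ are uniformly integrable, then $\sqrt N(\theta-I_N)/\sigma_N$ converges in law to the standard normal. If $\|r_N\|_3/\sigma_N$ is bounded, the rate is $O(N^{-1/2})$.*

**Remark 8** *The rate cannot be improved. For LHS with even $N$ and $f(x)=\mathrm{sgn}(x_1-\frac12)\,\mathrm{sgn}(x_2-\frac12)$, the sum $T(f)$ is integer valued with variance of order $N$, so it has an atom of mass at least $c/\sqrt N$. For $k=1$, Theorem 6 concerns the mixed method, and $N\sigma^2$ is the quantity $s_N^2$ of [7]. For $k=2$ without MC variables it gives Bolthausen's bound [11]. For general $k$ it is a combinatorial central limit theorem for $k$-dimensional arrays, with a constant independent of $k$.*

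## 4 Randomization and error estimation

### 4.1 Randomized blocks

Let block $j$ now use a random set of $N$ points in its own unit cube, and let $Q_jh$ denote the average of $h$ over this set. The sets are independent of one another, of the permutations and of the MC variables. We assume that, for some gain bound $\Gamma\ge1$ and every square integrable $h$,

$$E\,Q_jh=\int h,\qquad\mathrm{Var}(Q_jh)\le\frac\Gamma N\mathrm{Var}\,h. \tag{12}$$

One-dimensional stratification satisfies this with $\Gamma=1$. Scrambled nets satisfy it with $\Gamma$ depending only on the base, the quality parameter and the dimension of the block [23].

In this subsection the main effects $f_j$ are taken with respect to Lebesgue measure. Put $r=f-I-\sum_jf_j$ and $\sigma=\|r\|_2$. Let $A=\sum_jQ_jf_j$ be the total error on the main effects.

**Theorem 9** *Assume (12), $f\in L^4$ and $\sigma>0$. If $Z$ is standard normal and independent of $A$, then*

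$$\sup_t\Big|P\{\theta-I\le t\}-P\{A+\sigma Z/\sqrt N\le t\}\Big|\le\frac{C\,\Gamma\,\|r\|_4^2}{\sigma^2\sqrt N}.$$

**Proof.** We may assume $\sigma=1$ and $\gamma=\Gamma/N\le1/2$. We have $\theta-I=A+T(r)/N$. Given the point sets, we are in the setting of Theorem 6, with a product measure that we call $\mu_Q$.

By (12) and independence, applying $\ell$ of the rules $Q_j$ to a function with mean zero in each of those $\ell$ blocks multiplies its mean square by at most $\gamma^\ell$. Components belonging to different sets of blocks remain uncorrelated. Hence

$$E\,\mu_Q(r)^2\le\gamma^2,\qquad E\,\mu_Q(r^2)=1,\qquad\mathrm{Var}\,\mu_Q(r^2)\le\gamma\|r\|_4^4 .$$

Under $\mu_Q$, the main effect of $r$ in block $j$ is obtained by applying the other rules to $\sum_{u\ni j}r_u$ and then centering. The expected sum of the squared norms of these main effects is therefore at most

$$\sum_{|u|\ge2}|u|\gamma^{|u|-1}\|r_u\|_2^2\le2\gamma .$$

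Thus the residual variance $v_Q$ of $r$ under $\mu_Q$ satisfies $E|v_Q-1|\le C\sqrt\gamma\,\|r\|_4^2$.

If $|v_Q-1|\le1/2$, Theorem 6 and Lemma 1 bound the conditional Kolmogorov distance from $T(r)/\sqrt N$ to the standard normal law by

$$C\Big(\mu_Q(|r|^3)/\sqrt N+|v_Q-1|+\sqrt N|\mu_Q(r)|\Big).$$

If $|v_Q-1|>1/2$, this bound is trivial. Since $A$ is determined by the point sets, we may take expectations. The inequality $\|r\|_3^3\le\|r\|_4^2$ completes the proof. ■

So Latin supercube sampling is asymptotically normal with variance $\sigma^2/N$, for any number of blocks, provided that the bound in Theorem 9 tends to zero and $N\,\mathrm{Var}\,A=o(\sigma^2)$.

### 4.2 Estimating the variance from a single run

We return to the setting of Section 2. Let $N=Mm$ with $M,m\ge2$, and divide the symbols of each block into $M$ fixed cells of size $m$. In practice a cell consists of neighboring strata or neighboring QMC points.

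Let $S^2$ be the sample variance of the values $f(X_i)$. For each $j$, group these values by their cell in block $j$, and let $S_j^2$ be the average of the $M$ sample variances within the groups. Define

$$\hat\sigma^2=S^2-\sum_{j=1}^k(S^2-S_j^2). \tag{13}$$

This takes $O(kN)$ operations and no further evaluations of $f$. Let $P_j$ denote averaging over the cells of block $j$. Then

$$\rho^2=\sum_j\|f_j-P_jf_j\|_2^2$$

measures the part of the main effects that the cells do not resolve.

**Theorem 10** *There are absolute constants $C,N_0$ such that, for $N\ge N_0$, $f\in L^4(\mu)$ and $\sigma=\|f^\circ\|_2$,*

$$\Big\|\hat\sigma^2-\sigma^2-\frac m{m-1}\rho^2\Big\|_2\le C\,\|f-\mu(f)\|_4^2\left(\frac1{\sqrt N}+\frac{\sqrt{kM}}N\right).$$

**Proof.** We may assume $\mu(f)=0$ and $\|f\|_4=1$. The statistic $S^2$ has the form $U(\cdot)$ with kernel $\frac12(f(x)-f(y))^2$. By (3) and (6), $\|S^2-\|f\|_2^2\|_2\le C/\sqrt N$.

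Two sample points share a cell in block $j$ with probability $p=(m-1)/(N-1)$. Put

$$D_j(x,y)=p^{-1}1\{x\text{ and }y\text{ share a cell in block }j\}-1,\qquad D=\sum_jD_j .$$

For each $i$ we have $\sum_{i'\ne i}D_j(X_i,X_{i'})=0$. It follows that

$$\sum_j(S^2-S_j^2)=U(\kappa),\qquad\kappa(x,y)=f(x)f(y)D(x,y).$$

Given $X_1$, the variables $D_j(X_1,X_2)$ are independent, with mean zero and variance $1/p-1\le2M$. By symmetry and the inequality $2f(x)^2f(y)^2\le f(x)^4+f(y)^4$,

$$E\kappa^2\le E[f(X_1)^4D(X_1,X_2)^2]\le2kM. \tag{14}$$

Label the symbols so that all blocks have the same cells, and write $P$ for $P_j$. In a single block, conditional expectation with weight $D_j$ is the operator

$$Bh=\frac{mPh-h}{m-1}-E_0h-\eta(h-E_0h).$$

It satisfies $BE_0=E_0B=0$ and has norm at most 4 on $L^2$ and $L^4$. We have $\kappa_1=f\cdot\mathcal Bf$. Here $\mathcal B$ is the derivative at $w=0$ of the operator that integrates out $\xi$ and applies $E_0+\eta(\mathrm{Id}-E_0)+wB$ in every block.

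For $N\ge N_0$ and $|w|$ below an absolute constant, that operator is a contraction on $L^4$ by Lemma 1. Cauchy's estimate gives $\|\mathcal Bf\|_4\le C$, so $\|\kappa_1\|_2\le C$. By (6) and (14),

$$\mathrm{Var}\,U(\kappa)\le C(1/N+kM/N^2).$$

It remains to compute $E\kappa=\langle f,\mathcal Bf\rangle$. The operator $\mathcal B$ preserves each component $f_u$. For $|u|\ge2$ its norm on that component is at most $4|u||\eta|^{|u|-1}\le C/N$. For the main effects,

$$\langle f_j,Bf_j\rangle=(1-\eta)\|f_j\|_2^2-\frac m{m-1}\|f_j-P_jf_j\|_2^2 .$$

Thus $E\kappa=\sum_j\|f_j\|_2^2-\frac m{m-1}\rho^2+O(1/N)$. Since $\sigma^2=\|f\|_2^2-\sum_j\|f_j\|_2^2$, the theorem follows. ■

**Corollary 11** *Consider a sequence of problems in which $N\to\infty$, $kM=o(N^2)$, and $\|f-\mu(f)\|_4/\sigma$ is bounded. Let $\hat\sigma$ be the square root of the positive part of (13), and fix $z>0$. Then the interval $\theta\pm z\hat\sigma/\sqrt N$ covers $\mu(f)$ with probability at least $2\Phi(z)-1-o(1)$. If also $\rho/\sigma\to0$, then $\hat\sigma/\sigma\to1$ in probability and the coverage tends to $2\Phi(z)-1$.*

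**Proof.** Combine Theorems 6 and 10, using Lemma 1 to bound $\|f^\circ\|_3$. ■

For the mixed method, $k=1$ and (13) is the familiar collapsed strata estimate $S_1^2$. Thus $NS_1^2$ estimates the quantity $s_N^2$ of [7]. It is consistent under the moment condition above whenever $\rho/\sigma\to0$. One may, for instance, pair neighboring QMC points.

### 4.3 A lower bound

Consider LHS in dimension $s$ with even $N$, and put $\psi_j(x)=\mathrm{sgn}(x_j-\frac12)$. Let $\mathcal F_s$ be the class of polynomials $f$ of degree at most two in $\psi_1,\dots,\psi_s$ with $\mathrm{Var}f\le2$ and $\sigma^2(f)\ge1/4$.

Bonami's inequality, $\|g\|_4\le3\|g\|_2$ for such polynomials [24], bounds their centered fourth moments. They have $\rho=0$ when the cells are the two halves of each coordinate. By Theorem 10, the estimate (13) is uniformly consistent on $\mathcal F_s$ when $s=o(N^2)$. This range cannot be extended.

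**Theorem 12** *For every $c>0$ there is $\tau>0$ with the following property. Let $N$ be even and sufficiently large, and let $s\ge cN^2$. Then every estimate $\hat v$ based on the $N$ points of an LHS sample and the values of $f$ at those points satisfies*

$$\sup_{f\in\mathcal F_s}P\{|\hat v-\sigma^2(f)|\ge\tau\}\ge\frac14 .$$

**Proof.** For $a\in[0,1/2]$ define $b_a$ and $t_a$ by

$$a(1-\eta)+b_a(1-\eta^2)=1,\qquad t_a+a\eta+b_a\eta^2=1 .$$

Then $b_a=1-a+o(1)$ and $t_a=1+o(1)$. With independent standard normal coefficients $\gamma$, consider the random integrand

$$f=\sqrt{t_a}\,\gamma_0+\sqrt{\frac as}\sum_j\gamma_j\psi_j+\sqrt{\frac{2b_a}{s(s-1)}}\sum_{j<l}\gamma_{jl}\psi_j\psi_l .$$

In probability, $\mathrm{Var}f\to1$ and $\sigma^2(f)\to1-a$. In particular, $f\in\mathcal F_s$ with probability tending to one.

Given the sample points, the vector of function values is centered Gaussian with covariance $\Sigma_a=t_aJ+aG+b_aH$. Here $J$ is the matrix of ones. The entry $G_{ii'}$ is the average of $w_j=\psi_j(X_i)\psi_j(X_{i'})$ over $j$, and $H_{ii'}$ is the average of $w_jw_l$ over $j<l$.

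For $i\ne i'$ the $w_j$ are independent signs with mean $\eta$. Hence $E\Sigma_a=\mathrm{Id}+J$ for every $a$. In the Frobenius norm,

$$E\|G-EG\|_F^2\le\frac{N^2}s\le\frac1c,\qquad E\|H-EH\|_F^2\le N^2\Big(\frac{4\eta^2}s+\frac2{s(s-1)}\Big)\to0 .$$

So $\Sigma_0\ge\frac12\mathrm{Id}$ with probability tending to one, and $E\|\Sigma_a-\Sigma_0\|_F\le a/\sqrt c+o(1)$.

The total variation distance between the two conditional Gaussian laws is at most $C\|\Sigma_0^{-1/2}(\Sigma_a-\Sigma_0)\Sigma_0^{-1/2}\|_F$ [25]. We can therefore fix $a=a(c)>0$ so that the laws of the data for the parameters $0$ and $a$ are at distance at most $1/4+o(1)$. The two error probabilities of any test between them then sum to at least $3/4-o(1)$.

Take $\tau=a/3$. If an estimate violated the theorem, comparing it with $1-a/2$ would give a test whose error probabilities sum to at most $1/2+o(1)$. This is a contradiction. ■

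### 4.4 Pricing of an Asian option

Let the asset price be $S_t=S_0\exp(at+vW_t)$, where $W$ now denotes Brownian motion and $v>0$. Consider the payoff with $s$ monitoring dates and strike $F$,

$$f^{(s)}=\Big(\frac1s\sum_{j=1}^sS_{j/s}-F\Big)_+ .$$

Generate the increments as $\Delta W_j=\Phi^{-1}(x_j)/\sqrt s$ and use LHS. In this example constants may depend on the contract, but not on $s$ or $N$.

The payoffs converge in $L^4$ to the continuously averaged payoff $f^{(\infty)}$. The function $W_1^2-\sum_j(\Delta W_j)^2$ is residual for every $N$, and it converges in $L^2$ to $W_1^2-1$. By the Cauchy–Schwarz inequality,

$$\liminf_{s\to\infty}\ \inf_N\sigma\ \ge\ E[f^{(\infty)}(W_1^2-1)]/\sqrt2 .$$

By the Cameron–Martin formula, this expectation is the second derivative at $c=0$ of the expected payoff when $W_t$ is replaced by $W_t+ct$. It is positive, because the payoff is convex in $c$ on every path and has a positive second derivative wherever it is positive. Theorem 6 therefore gives a normal approximation with error $O(N^{-1/2})$, uniformly over all sufficiently large $s$.

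As a function of its standardized Gaussian increment, each main effect has a derivative with mean square $O(1/s)$. The Gaussian Sobolev space embeds compactly in $L^2$. So with cells of consecutive strata, $\rho\to0$ as $M\to\infty$, uniformly in $s$ and $N$. For sufficiently large $s$, the single-run intervals of Corollary 11 are thus asymptotically exact whenever $M\to\infty$ and $sM=o(N^2)$. This allows many more monitoring dates than simulated paths.

## 5 Conclusions

For LHS and for hybrid samples with fixed blocks, the error about the mean obeys the Berry–Esseen bound of independent sampling from the residual, up to an absolute constant. Neither smoothness nor a restriction on the dimension is needed. With randomized blocks of bounded gain and a fourth moment, the error is close in law to the error on the main effects plus an independent normal variable.

The dimension enters only when the variance has to be estimated from the same run. For LHS on the class $\mathcal F_s$, uniformly consistent estimation is possible exactly when $s=o(N^2)$. The lower bound does not apply to methods that use independent replications or additional evaluations. We have not tried to optimize the absolute constants.
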